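# When Bounded Disturbances Give Power-Law Errors in SPSA-based Consensus with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sensors that jointly track a drifting parameter by simultaneous perturbation stochastic approximation (SPSA)-based consensus with a small constant step-size $\alpha$, and ask whether bounded disturbances lead to light-tailed errors. The local losses are convex quadratics with a common minimizer and a positive definite mean total Hessian. For independent test perturbations uniform on a sphere, all moments of the error stay bounded under all bounded disturbances if and only if the local Hessians are multiples of one matrix. Otherwise, a two-valued observation noise produces a power-law tail with index of order $1/\alpha$. Bernoulli perturbations give such a tail whenever each loss involves fewer than half of the coordinates. For constant Hessians on a fixed undirected network, we bound the index from below through the size of the smallest weakly attached group of sensors, and we prove a corresponding upper bound for a multi-target model. In that model, with evenly assigned targets and a sufficient consensus gain, the index has order $n/\alpha$ on an expander with $n$ nodes and stays bounded in $n$ on a periodic grid. On the complete graph it falls to order at most $(\ln n)/\alpha$ when each sensor polls one random neighbor.**

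***Index Terms*—Distributed tracking, consensus, SPSA, unknown-but-bounded disturbances, heavy tails, moment stability, randomized topology, spectral profile.**

## I. Introduction

A sensor network is useful because its nodes see different things. Each node may be unable to identify the parameter of interest, while exchanges between neighbors allow all of them to follow it. When a sensor can only measure values of its loss, Spall's SPSA method [2] supplies a search direction from two measurements along a random test perturbation. With a constant step-size, it tracks a moving minimizer under almost arbitrary bounded noise [3].

Granichin, Erofeeva, Ivanskiy and Jiang [1] combined SPSA with a consensus protocol and met a communication budget by randomizing the network. They measured accuracy in the mean-square sense. Other analyses of distributed gradient-free methods also bound expected errors [4]–[6], and the mean-square stability boundary of the centralized method has recently been characterized [7]. Such results say little about how often a tracker loses its target by a wide margin.

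Kesten [8] showed that linear recursions with random coefficients can turn light-tailed inputs into power laws. This mechanism has been studied for stochastic gradient descent [9], [10], for its decentralized version [11], and for averaging over unreliable links [12]. For gradient methods on convex quadratics, it disappears once the Hessians are bounded and the step-size is small, because every update is then nonexpansive.

The results closest to ours concern general linear stochastic approximation [13], [14]. There, moments up to order $1/\alpha$ are bounded, and scalar examples with a coefficient of random sign show that higher moments can be infinite. These results do not decide which behavior occurs in SPSA-based consensus, where each local step is a descent step for the local loss and each exchange is an averaging. They also do not identify the role of the network.

**Contributions.** We ask how many moments of the error of the algorithm in [1] remain bounded when every disturbance is bounded. We answer for quadratic losses that jointly determine the parameter, and for small step-sizes.

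First, for spherical perturbations this number is finite exactly when the Hessians are not proportional. In particular, it is finite whenever no sensor can solve the problem alone. For Bernoulli perturbations we give a sufficient condition that covers the losses in the example of [1].

Second, for constant Hessians on a fixed undirected graph, we bound this number from below by the size of the smallest weakly attached group of sensors, times a constant over $\alpha$. For a multi-target model we prove an upper bound of the same form.

Third, we show that randomizing the topology can reduce the factor $n$ to $\ln n$, although the communication cost and the mean dynamics are unchanged.

Section II introduces the graph notions, and Section III describes the tracking model. The results are stated in Section IV and applied to three networks in Section V.

## II. Preliminaries

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

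### A. Graph Notions

The sensors form the set $\mathcal N=\{1,\dots,n\}$. In a connectivity matrix $B=[b^{i,j}]$, the entry $b^{i,j}\ge0$ is the weight that sensor $i$ gives to sensor $j$, and $b^{i,i}=0$. Its Laplacian is $\mathcal L(B)=\operatorname{diag}(B\mathbf 1_n)-B$. For a strongly connected graph, zero is a simple eigenvalue of $\mathcal L(B)$, with a positive left eigenvector $\pi$ normalized by $\sum_i\pi_i=1$.

For a symmetric connectivity matrix $C$ and $\mathbf x=\operatorname{col}(\mathbf x^1,\dots,\mathbf x^n)$, put

$$\mathcal V(\mathbf x)=\tfrac12\sum_{i,j}c^{i,j}\|\mathbf x^i-\mathbf x^j\|^2. \tag{1}$$

For a nonempty $U\subseteq\mathcal N$, let $\mathcal L_U$ be the principal submatrix of $\mathcal L(C)$ indexed by $U$, and let $\lambda(U)$ be its smallest eigenvalue. This is the rate at which the other sensors, if held at zero, pull the group $U$ to zero.

*Definition 1.* The *smallest group size* at level $s>0$ is

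$$N(s)=\min\{|U|:\ \lambda(U)\le s\}. \tag{2}$$

Since $\lambda(\mathcal N)=0$, we have $1\le N(s)\le n$. This function is essentially the inverse of the spectral profile of [15].

### B. Two Protocols with the Same Cost

As in [1], the cost of an iteration is the largest weighted in-degree. Both protocols below have cost at most one and mean connectivity matrix $C$.

*Fixed protocol.* We take $B_k=C$ at every iteration $k$, where $C$ is symmetric, connected, and has row sums at most one.

*Polling protocol.* We take a connected undirected $D$-regular graph with $D\ge2$, and let $C$ be its adjacency matrix divided by $D$. At each iteration, every sensor independently selects one neighbor uniformly and gives it weight one.

## III. Distributed Tracking

### A. Losses and Measurements

The unknown parameter is $\theta_k\in\mathbb R^d$, $d\ge2$. At iteration $k$, sensor $i$ has the loss

$$f_k^i(\mathbf x)=\tfrac12\langle \mathbf x-\theta_k,H_k^i(\mathbf x-\theta_k)\rangle. \tag{3}$$

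It draws a test perturbation $\Delta_k^i$ and observes

$$y_k^{i,\pm}=f_k^i(\widehat\theta_{k-1}^i\pm\beta\Delta_k^i)+v_k^{i,\pm},$$

where $\widehat\theta_{k-1}^i$ is its current estimate and $\beta>0$. The loss is the same in the two measurements of one iteration. We write $\tilde v_k^i=v_k^{i,+}-v_k^{i,-}$.

### B. Communication Network

If $b_k^{i,j}>0$, sensor $i$ receives $\widehat\theta_{k-1}^j+\mathbf w_k^{i,j}$, where $\mathbf w_k^{i,j}$ is the link noise.

### C. Examples

*Example 1.* In [1], six sensors follow ten planar targets, so $d=20$. Each sensor selects a random target and a random neighbor. Its Hessian is twice the projector onto one direction in the plane of that target, namely the direction of the line joining the two sensors. We take these choices to be uniform and hold them during an iteration. Every Hessian then has at most two nonzero rows. The mean total Hessian is positive definite if the sensors are not collinear.

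*Example 2.* There are $m\ge3$ targets in $\mathbb R^q$, so $d=mq$. Sensor $i$ always watches target $l(i)$, and every target is watched. The Hessian $H^i$ is $M>0$ times the projector onto the $q$ coordinates of target $l(i)$.

## IV. Main Results

The proofs are given in the Appendix.

### A. The Algorithm and Its Error

With step-size $\alpha>0$ and gain $\gamma>0$, the estimates are updated by

$$\widehat\theta_k^i=\widehat\theta_{k-1}^i-\alpha\Big(\frac{y_k^{i,+}-y_k^{i,-}}{2\beta}\Delta_k^i+\gamma\sum_jb_k^{i,j}\big(\widehat\theta_{k-1}^i-\widehat\theta_{k-1}^j-\mathbf w_k^{i,j}\big)\Big). \tag{4}$$

This is the algorithm of [1] in its Laplacian form, with symmetric measurement points and the identity kernel. The error $\mathbf e_k=\operatorname{col}_i(\widehat\theta_k^i-\theta_k)$ satisfies

$$\mathbf e_k=A_k\mathbf e_{k-1}+\zeta_k,\qquad A_k=I-\alpha G_k, \tag{5}$$

where

$$G_k=\operatorname{diag}_i\big(\Delta_k^i(\Delta_k^i)^{\mathrm T}H_k^i\big)+\gamma\mathcal L(B_k)\otimes I_d,$$

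$$\zeta_k=A_k\big(\mathbf 1_n\otimes(\theta_{k-1}-\theta_k)\big)+\alpha\operatorname{col}_i\Big(\gamma\sum_jb_k^{i,j}\mathbf w_k^{i,j}-\frac{\tilde v_k^i}{2\beta}\Delta_k^i\Big).$$

### B. Main Assumptions

The following assumptions are in force in all statements.

1: The tuples $(B_k,H_k^1,\dots,H_k^n)$ are i.i.d. and take finitely many values. The Hessians are symmetric, $0\preceq H_k^i\preceq MI$, and $\bar H=\sum_i\mathbb EH_k^i$ is positive definite.

2: The graph of $B_{av}=\mathbb EB_k$ is strongly connected.

3: The vectors $\Delta_k^i$ are i.i.d. and independent of the tuples above. Their law is either *Bernoulli*, that is, uniform on $\{\pm1\}^d$, or *spherical*, that is, uniform on the sphere of radius $\sqrt d$. In both cases $\|\Delta\|^2=d$ and $\mathbb E\Delta\Delta^{\mathrm T}=I$.

4: The initial error is nonrandom, and $|\tilde v_k^i|\le c_v$, $\|\mathbf w_k^{i,j}\|\le c_w$, $\|\theta_k-\theta_{k-1}\|\le\delta_\theta$, with $c_v>0$. The disturbances are otherwise arbitrary.

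### C. Analysis of the Error Tail

*Definition 2.* Let $\Phi_k=A_k\cdots A_1$. The *tail index* of algorithm (4) is

$$p^*=\sup\{p>0:\Lambda(p)<0\},\qquad \Lambda(p)=\lim_{k\to\infty}\tfrac1k\ln\mathbb E\|\Phi_k\|^p, \tag{6}$$

with $\sup\emptyset=0$. The limit exists by submultiplicativity.

The next statement justifies the name. It is an elementary substitute for Kesten's theorem [8] that needs no irreducibility or density hypothesis.

**Proposition 1:** Suppose that $\alpha\max\|G_k\|<1$ and $p^*>1$.

a) For $0<p<p^*$, the moments $\mathbb E\|\mathbf e_k\|^p$ are bounded uniformly in $k$ and in the disturbances.

b) Suppose that $p^*<\infty$ and that the $\tilde v_k^i$ are i.i.d., equal to $\pm c_v$ with probability $1/2$, and independent of all other inputs. Then, for some $c>0$,

$$\liminf_{k\to\infty}P(\|\mathbf e_k\|>R)\ge cR^{-p^*}\quad\text{for all }R\ge1. \tag{7}$$

We use two conditions that express diversity of the sensors.

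**(S)** The perturbations are spherical, and the possible values of the Hessians are not all multiples of one matrix.

**(B)** The perturbations are Bernoulli, and every possible Hessian has fewer than $d/2$ nonzero rows.

**Theorem 1:** Fix the model and $\gamma>0$. There are $c_1,c_2>0$ such that, for all sufficiently small $\alpha$, we have $p^*\ge c_1/\alpha$ and the following hold.

a) If all possible Hessians are multiples of one matrix, then $p^*=\infty$.

b) If (S) or (B) holds, then $p^*\le c_2/\alpha$.

The lower bound $c_1/\alpha$ is of the type known from [13], [14]. Parts a) and b) classify the spherical case completely. If every $\mathbb EH_k^i$ is singular, so that no sensor can work alone, the Hessians cannot be proportional. Examples 1 and 2 fall under b) for both perturbation laws.

### D. Dependence on the Network

Now let the Hessians $H^i$ be constant. For both protocols of Section II-B, the mean dynamics contract at the rate

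$$\mu=\lambda_{\min}\big(\operatorname{diag}_i(H^i)+\gamma\mathcal L(C)\otimes I_d\big)\in(0,M]. \tag{8}$$

**Theorem 2:** Consider constant Hessians, the fixed protocol, and $\alpha<\mu/(dM+2\gamma)^2$. Then

$$\alpha p^*\ \ge\ \frac1{8dM}\,N\Big(\frac{4dM}{\gamma}\Big). \tag{9}$$

For the losses of Example 2, we also have

$$\alpha p^*\ \le\ \frac{c_d}{\mu}\,N\Big(\frac{\mu}{6\gamma}\Big), \tag{10}$$

where $c_d$ depends only on $d$. For Bernoulli perturbations, $c_d$ can be replaced by $12q$.

On every such graph, the two bounds differ only by factors, inside and outside $N$, that depend on $d$ and $M/\mu$.

**Theorem 3:** Consider constant Hessians and the polling protocol.

a) If $2\alpha<\mu/(dM+\gamma+\gamma\sqrt D)^2$, then

$$\alpha p^*\ge\min\Big\{\frac1{8dM}N\Big(\frac{4dM}\gamma\Big),\ \frac1\gamma\ln\Big(1+\frac{D\mu}{2\gamma}\Big)\Big\}. \tag{11}$$

b) Suppose that $U$ induces a connected subgraph, that $\sum_{i\in U}H^i\succ0$, and that the Hessians in $U$ satisfy (S) or (B). Then $\alpha p^*\le c_3\ln D$ for all $\alpha\le1/c_3$. The constant $c_3$ depends only on this subgraph, its Hessians, $\gamma$ and the perturbation law.

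*Remarks.* 1. Neither ingredient of (4) produces the power law separately. One sensor with a constant Hessian falls under Theorem 1a. With exact gradients, the updates are nonexpansive in $\max_i\|\mathbf x^i\|$ for small $\alpha$. In the combined algorithm, a sensor corrects what it sees and disturbs what it does not see. A group can thus amplify its own error during a long run of unfavorable perturbations.

2. In (B), "fewer than" cannot be replaced by "at most". Let $d=2$, and let each Hessian be $\operatorname{diag}(M,0)$ or $\operatorname{diag}(0,M)$. For Bernoulli $\Delta$ and $s\ge\alpha M$, the matrix $sI-\alpha\Delta\Delta^{\mathrm T}H$ has $\ell_1$ operator norm $s$. The proof of Theorem 1a, with the norm $\max_i\|\mathbf x^i\|_1$, gives $p^*=\infty$.

3. For constant $B_k$ and $H_k^i$ there is a simple remedy. Let each sensor use $d$ mutually orthogonal perturbations of length $\sqrt d$ in every block of $d$ iterations, in the spirit of [17]. Their signs may still be random. The product of the $A_k$ over a block is $I-\alpha d\bar G+O(\alpha^2)$, where $\bar G=\operatorname{diag}_i(H^i)+\gamma\mathcal L(B)\otimes I_d$. For small $\alpha$ this is a contraction in the weighted norm used in the proof of Theorem 1, so the error is bounded surely.

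## V. Application to Three Networks

Consider Example 2 with $n/m$ sensors per target, and let $\lambda_2$ be the second smallest eigenvalue of $\mathcal L(C)$. Then

$$\lambda(U)\ge\lambda_2\Big(1-\frac{|U|}n\Big),\qquad \mu\ge\frac{\min\{M,\gamma\lambda_2\}}{2m+1}. \tag{12}$$

To see this, split $\varphi\in\mathbb R^n$ into its constant part $\bar\varphi$ and the remainder $\tilde\varphi$. If $\varphi$ is supported on $U$, then $\|\bar\varphi\|^2\le|U|\|\varphi\|^2/n$, which gives the first bound. If $\varphi_T$ is the restriction of $\varphi$ to the sensors of one target, then $\|\bar\varphi\|^2\le2m(\|\varphi_T\|^2+\|\tilde\varphi\|^2)$, which gives the second.

*Fixed expander.* If $\gamma\lambda_2\ge8dM$, then $N(4dM/\gamma)\ge n/2$, and Theorem 2 yields

$$\frac{n}{16dM}\le\alpha p^*\le\frac{(2m+1)c_d\,n}{M}.$$

For fixed $\gamma$, this holds on a range of step-sizes that does not shrink with $n$. It applies both to complete graphs and to expanders of bounded degree.

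*Fixed periodic grid.* Take an $h$-dimensional torus with weights $1/(2h)$ and side divisible by $m$. Assign the targets cyclically along the first axis, and let $\gamma\ge M$. Cutting the torus into paths of $m$ sensors and applying (12) to each path gives $\mu\asymp M$. The edge-isoperimetric inequality [18] and Cheeger's inequality give the standard bound $\lambda(U)\ge c|U|^{-2/h}$ for $|U|\le n/2$, and boxes attain this order. For the step-sizes of Theorem 2, therefore,

$$\alpha p^*\asymp M^{-1}\min\{n,(\gamma/M)^{h/2}\},$$

with constants depending only on $d$ and $h$. Beyond a certain size, adding sensors does not improve the order of the index.

*Complete graph with polling.* Fix $\gamma\ge8dM$, and let $U$ contain one sensor per target. Theorem 3b gives $\alpha p^*=O(\ln n)$ on a range of step-sizes independent of $n$. Theorem 3a shows that this order is attained for $\alpha\le c/n$, with $c$ small enough. The fixed complete graph has the same cost and the same mean dynamics, but gives order $n$.

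## VI. Conclusion

For quadratic losses and small step-sizes, bounded disturbances can produce power-law errors in SPSA-based consensus. With spherical perturbations, this happens exactly when the Hessians are not proportional. In the multi-target model, the tail index is governed by small groups of sensors that can sustain their own error, and random polling makes such groups much more likely to form.

We have not obtained a full classification for Bernoulli perturbations, the upper bound (10) for general Hessians, or sharp constants.

## Appendix

We omit the index $k$ when only one iteration is involved.

**Proof of Proposition 1.** The singular values of $A$ lie in a compact subset of $(0,2)$, so $\Lambda$ is finite. It is convex by Hölder's inequality, and $\Lambda(0)=0$. Hence $\Lambda<0$ on $(0,p^*)$ and $\Lambda>0$ on $(p^*,\infty)$.

Fix $k$ and put $\Psi_j=A_k\cdots A_{j+1}$, with $\Psi_k=I$. By (5),

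$$\mathbf e_k=\Phi_k\mathbf e_0+\sum_{j=1}^k\Psi_j\zeta_j.$$

The $\zeta_j$ are bounded by a constant, and $\Psi_j$ has the law of $\Phi_{k-j}$. Minkowski's inequality proves a) for $1\le p<p^*$, and hence for smaller $p$.

For b), let $Z=\sup_{j\ge0}\|A_1A_2\cdots A_j\|$ and $\psi(t)=P(Z>t)$. When the norm of this product first exceeds $t\ge1$, it is at most $2t$. The later factors are independent of the past, so

$$\psi(2ts)\le\psi(t)\psi(s)\qquad(t,s\ge1).$$

By induction, $\psi((2t)^j)\le\psi(t)^j$. If $\psi(t)<(2t)^{-p^*}$ for some $t\ge1$, then $\mathbb EZ^p<\infty$ for some $p>p^*$. This would give $\Lambda(p)\le0$, which is false. Thus $\psi(t)\ge(2t)^{-p^*}$ for all $t\ge1$.

Let $J$ be the largest $j\in\{1,\dots,k\}$ with $\|\Psi_j\|>t$. By time reversal, the probability that $J$ exists tends to $\psi(t)$ as $k\to\infty$. The event $\{J=j\}$ and the matrix $\Psi_j$ depend only on $A_{j+1},\dots,A_k$.

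On this event, choose a unit right singular vector $\xi$ for the largest singular value of $\Psi_j$, and a block $i$ with $\|\xi^i\|^2\ge1/n$. The variable $\langle\xi^i,\Delta_j^i\rangle^2/\|\xi^i\|^2$ has conditional mean one and is at most $d$. It is therefore at least $1/2$ with conditional probability at least $1/(2d)$. In that case $\|\Psi_j\eta\|>t/\sqrt{2n}$, where $\eta$ has block $i$ equal to $\Delta_j^i$ and all other blocks zero.

The variable $\tilde v_j^i$ enters $\mathbf e_k$ only through the term $-\alpha\tilde v_j^i\Psi_j\eta/(2\beta)$. For at least one of its two signs, $\|\mathbf e_k\|$ is no smaller than the norm of this term. Consequently,

$$\liminf_{k\to\infty}P\Big(\|\mathbf e_k\|>\frac{\alpha c_vt}{2\beta\sqrt{2n}}\Big)\ge\frac{(2t)^{-p^*}}{4d}\qquad(t\ge1),$$

which implies (7). □

The theorems rest on an exponential-moment estimate and a change of measure.

**Lemma 1:** Equip $\mathbb R^{nd}$ with any inner product, and suppose that $\|G\|\le g$ in the corresponding norm. Suppose that $\kappa,\nu>0$ satisfy

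$$\ln\mathbb E\exp(-\kappa\langle\mathbf x,G\mathbf x\rangle)\le-\kappa\nu\quad\text{for all unit }\mathbf x. \tag{13}$$

Then $\alpha p^*\ge\kappa$ for $\alpha<2\nu/g^2$.

*Proof.* For unit $\mathbf x$, we have $\|A\mathbf x\|^2\le\exp(-2\alpha\langle\mathbf x,G\mathbf x\rangle+\alpha^2g^2)$. With $p=\kappa/\alpha$, this gives

$$\mathbb E\|A\mathbf x\|^p\le\varrho:=\exp(-\kappa\nu+\kappa\alpha g^2/2)<1.$$

By independence, $\mathbb E\|\Phi_k\mathbf x\|^p\le\varrho^k$. Applying this to a basis gives $\Lambda(p)<0$. □

**Lemma 2:** Consider a new law of $(B,H^1,\dots,H^n,\Delta^1,\dots,\Delta^n)$ whose density with respect to the true law is at most $\Gamma$, where $\Gamma\ge2$. Denote its expectation by $\tilde{\mathbb E}$. If $-\tilde{\mathbb E}G$ has a real eigenvalue $r>0$ and $\alpha r\le1$, then $\alpha p^*\le(\log_2\Gamma)/r$.

*Proof.* Use the new law independently at each iteration. For $p\ge1$, Jensen's inequality gives

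$$\Gamma^k\,\mathbb E\|\Phi_k\|^p\ge\tilde{\mathbb E}\|\Phi_k\|^p\ge\|(\tilde{\mathbb E}A)^k\|^p\ge(1+\alpha r)^{kp}\ge2^{\alpha rkp}.$$

Thus $\Lambda(p)\ge0$ for all $p\ge(\log_2\Gamma)/(\alpha r)$, a number that is at least one. □

Let $\mathcal S$ be the set of matrices $\tilde{\mathbb E}\Delta\Delta^{\mathrm T}$ over all laws having a bounded density with respect to the law of $\Delta$. It is convex. In the Bernoulli case it is the convex hull of the matrices $\Delta\Delta^{\mathrm T}$.

**Lemma 3:** In the spherical case, if $\|\mathbf a\|^2<d\langle\mathbf a,\mathbf z\rangle$, then $S\mathbf z=\mathbf a$ for some $S\in\mathcal S$.

*Proof.* Laws concentrated on small caps show that the closure of $\mathcal S$ is $\{S\succeq0:\operatorname{tr}S=d\}$. A convex set contains the relative interior of its closure. Hence $\mathcal S$ contains every positive definite matrix of trace $d$. Take

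$$S=\frac{\mathbf a\mathbf a^{\mathrm T}}{\langle\mathbf a,\mathbf z\rangle}+\tau\Big(I-\frac{\mathbf z\mathbf z^{\mathrm T}}{\|\mathbf z\|^2}\Big),\qquad \tau=\frac{d-\|\mathbf a\|^2/\langle\mathbf a,\mathbf z\rangle}{d-1}>0.$$

This matrix is positive definite, has trace $d$, and maps $\mathbf z$ to $\mathbf a$. □

**Proof of Theorem 1.** Write $\mathcal L=\mathcal L(B_{av})$, with left null vector $\pi$. In the inner product $\langle\mathbf x,\mathbf z\rangle_\pi=\sum_i\pi_i\langle\mathbf x^i,\mathbf z^i\rangle$,

$$\mathbb E\langle\mathbf x,G\mathbf x\rangle_\pi=\sum_i\pi_i\langle\mathbf x^i,(\mathbb EH^i)\mathbf x^i\rangle+\frac\gamma2\sum_{i,j}\pi_ib_{av}^{i,j}\|\mathbf x^i-\mathbf x^j\|^2.$$

By Assumptions 1 and 2, this is at least some $\mu_0>0$ on the unit sphere. Let $g$ bound $\|G\|_\pi$. Hoeffding's lemma bounds the left side of (13) by $-\kappa\mu_0+\kappa^2g^2/2$. Lemma 1, with $\kappa=\mu_0/g^2$ and $\nu=\mu_0/2$, gives the lower bound.

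*Part a).* Every possible Hessian $H$ is a multiple of $\bar H$. Then $\bar H^{1/2}\Delta\Delta^{\mathrm T}H\bar H^{-1/2}$ is symmetric, with eigenvalues in $[0,dM]$. Block $i$ of $A\mathbf x$ equals

$$\big(s_iI-\alpha\Delta^i(\Delta^i)^{\mathrm T}H^i\big)\mathbf x^i+\alpha\gamma\sum_jb^{i,j}\mathbf x^j,\qquad s_i=1-\alpha\gamma\sum_jb^{i,j}.$$

For small $\alpha$ we have $s_i\ge\alpha dM$, so $A$ is nonexpansive in the norm $\max_i\|\bar H^{1/2}\mathbf x^i\|$. The products $\Phi_k$ are therefore uniformly bounded. Exponential decay of one moment, already proved, then implies exponential decay of all higher moments.

*Part b).* Let $(i,H)$ range over the pairs with $\rho_{i,H}=P(H^i=H)>0$. We first find vectors $\mathbf u\ne0$ and $\mathbf a_{i,H}$ such that

$$\sum_{i,H}\rho_{i,H}H\mathbf a_{i,H}=-\mathbf u \tag{14}$$

and, for some $\varepsilon>0$ and every pair $(i,H)$,

$$tH\mathbf a_{i,H}\in H\mathcal S\mathbf z\quad\text{whenever }0<t<\varepsilon,\ \|\mathbf z-\mathbf u\|<\varepsilon. \tag{15}$$

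Under (S), some possible Hessian $H_0$ is not a multiple of $\bar H$. Choose $\mathbf x_0\neq0$ that is not an eigenvector of $\bar H^{-1}H_0$, and put $\mathbf u=\bar H\mathbf x_0$. The left sides of (14), over all choices with $\langle\mathbf a_{i,H},\mathbf u\rangle>0$, form a convex cone.

Suppose this cone is not $\mathbb R^d$. Then it lies in a half-space $\{\langle\mathbf x,\cdot\rangle\ge0\}$ with $\mathbf x\ne0$. Any vector orthogonal to $\mathbf u$ may be added to any $\mathbf a_{i,H}$, so $H\mathbf x\in\mathbb R\mathbf u$ for every possible $H$. It follows that $\bar H\mathbf x\in\mathbb R\mathbf u$, so $\mathbf x$ is a multiple of $\mathbf x_0$. Then $H_0\mathbf x_0\in\mathbb R\bar H\mathbf x_0$, a contradiction. Thus (14) has a solution with all $\langle\mathbf a_{i,H},\mathbf u\rangle>0$, and Lemma 3 gives (15).

Under (B), take $\mathbf u=\mathbf 1_d$ and $\mathbf a_{i,H}=\mathbf a=-\bar H^{-1}\mathbf u$, so that (14) holds. Let $\|\mathbf z-\mathbf u\|\le1/(2\sqrt d)$ and $t\|\mathbf a\|\le1/2$. For any $\mathbf x\in\mathbb R^d$, the vector $H\mathbf x$ has fewer than $d/2$ nonzero coordinates. Let $\Delta$ have the signs of $H\mathbf x$ on those coordinates and equal $+1$ elsewhere. Then $\langle\Delta,\mathbf u\rangle\ge1$, so $\langle\Delta,\mathbf z\rangle\ge1/2$, and

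$$\langle\mathbf x,H\Delta\Delta^{\mathrm T}\mathbf z\rangle\ge\tfrac12\|H\mathbf x\|\ge\langle\mathbf x,tH\mathbf a\rangle.$$

Hence no hyperplane strictly separates $tH\mathbf a$ from the compact convex set $H\mathcal S\mathbf z$. This proves (15).

We now construct an unstable mean matrix. Put $\mathbf g^i=-\sum_H\rho_{i,H}H\mathbf a_{i,H}$, so that $\sum_i\mathbf g^i=\mathbf u$. For small $r>0$, define $\mathbf z\in\mathbb R^{nd}$ by

$$\big((rI+\gamma\mathcal L^{\mathrm T})\otimes I_d\big)\mathbf z=r\mathbf g.$$

Zero is a simple eigenvalue of $\mathcal L$, so $r(rI+\gamma\mathcal L^{\mathrm T})^{-1}\to\pi\mathbf 1_n^{\mathrm T}$ as $r\downarrow0$. Thus $\mathbf z^i/\pi_i\to\mathbf u$. Fix $r$ small enough to apply (15) to each $\mathbf z^i/\pi_i$ with $t=r/\pi_i$, and to ensure $\mathbf z\neq0$. We obtain $S_{i,H}\in\mathcal S$ with $HS_{i,H}\mathbf z^i=rH\mathbf a_{i,H}$.

Keep the law of the graph and the Hessians. Given them, draw the $\Delta^i$ independently, with bounded densities and second moments $S_{i,H^i}$. The new law has a bounded density, and

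$$(\tilde{\mathbb E}G)^{\mathrm T}\mathbf z=-r\mathbf g+\gamma(\mathcal L^{\mathrm T}\otimes I_d)\mathbf z=-r\mathbf z.$$

Neither this law nor $r$ depends on $\alpha$. Lemma 2 completes the proof. □

**Proof of Theorem 2.** *Lower bound.* Let $s=4dM/\gamma$, let $0<\kappa\le N(s)/(8dM)$, and put $\tau=(2\kappa dM)^{-1/2}$. For unit $\mathbf x$, define

$$X_i=\langle\mathbf x^i,\Delta^i\rangle\langle\Delta^i,H^i\mathbf x^i\rangle,\qquad \chi_i=\mathbb EX_i=\langle\mathbf x^i,H^i\mathbf x^i\rangle.$$

Since $\|H^i\mathbf x^i\|^2\le M\chi_i$, we have $|X_i|\le dM\|\mathbf x^i\|^2$ and $\mathbb EX_i^2\le dM\|\mathbf x^i\|^2\chi_i$.

If $\|\mathbf x^i\|\le\tau$, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\ln\mathbb Ee^{-\kappa X_i}\le-\kappa\chi_i/2$. For the other sensors, the smallest eigenvalue of the symmetric part of $\mathbf x^i(H^i\mathbf x^i)^{\mathrm T}$ gives

$$X_i\ge\tfrac d2\big(\chi_i-\|\mathbf x^i\|\|H^i\mathbf x^i\|\big)\ge\tfrac12\chi_i-\tfrac12dM\|\mathbf x^i\|^2.$$

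Therefore

$$\sum_i\ln\mathbb Ee^{-\kappa X_i}\le-\frac\kappa2\sum_i\chi_i+\frac{\kappa dM}2\sum_{\|\mathbf x^i\|>\tau}\|\mathbf x^i\|^2.$$

We control the last sum by the truncation used for spectral profiles [15]. Put $\varphi_i=\max\{\|\mathbf x^i\|-\tau/2,0\}$. The support of $\varphi$ has fewer than $4/\tau^2=8\kappa dM\le N(s)$ elements. Also, $|\varphi_i-\varphi_j|\le\|\mathbf x^i-\mathbf x^j\|$. By Definition 1,

$$\mathcal V(\mathbf x)\ge\varphi^{\mathrm T}\mathcal L(C)\varphi\ge s\|\varphi\|^2\ge\frac{dM}{\gamma}\sum_{\|\mathbf x^i\|>\tau}\|\mathbf x^i\|^2.$$

Combining the last two displays with (8) gives

$$\sum_i\ln\mathbb Ee^{-\kappa X_i}-\kappa\gamma\mathcal V(\mathbf x)\le-\frac\kappa2\Big(\sum_i\chi_i+\gamma\mathcal V(\mathbf x)\Big)\le-\frac{\kappa\mu}2. \tag{16}$$

By independence of the perturbations, this is (13) with $\nu=\mu/2$. Since $\|G\|\le dM+2\gamma$, Lemma 1 proves (9).

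*Upper bound.* Choose $U$ with $|U|=N(\mu/(6\gamma))$ and $\gamma\lambda(U)\le\mu/6$. Let $\mathbf u_l\in\mathbb R^d$ be the indicator of the coordinates of target $l$, and put $\sigma_l=2\mathbf u_l-\mathbf 1_d$. For each $i\in U$, change the law of $\Delta^i$ so that its second moment $S_i$ satisfies

$$S_i\mathbf u_{l(i)}=\omega\sigma_{l(i)}.$$

In the Bernoulli case, take $\Delta^i=\pm\sigma_{l(i)}$. Then $\omega=q$ and the density is at most $\Gamma_0=2^{d-1}$. In the spherical case, Lemma 3 allows $\omega=1/2$, with a density bound $\Gamma_0\ge2$ depending only on $d$. The sensors outside $U$ keep their law, so the joint density is at most $\Gamma_0^{|U|}$.

The vectors of the form $\mathbf x^i=\sum_lx_l(i)\mathbf u_l$ make up an invariant subspace of $-\tilde{\mathbb E}G$. In the coordinates $x_l(i)$, the restriction is a matrix $W$ with nonnegative off-diagonal entries. Its principal submatrix for the sensors in $U$ acts by

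$$(W_Ux)_l=-\gamma\mathcal L_Ux_l-2Y_lx_l+\sum_{l'=1}^mY_{l'}x_{l'}.$$

Here $Y_l$ is diagonal, with entry $\omega M$ at the sensors of $U$ that watch target $l$ and zero elsewhere. By the Perron–Frobenius theorem, the largest real eigenvalue of $W$ is at least every real eigenvalue of $W_U$.

For $r>0$, put $K=rI+\gamma\mathcal L_U$ and consider the symmetric matrix

$$T(r)=(m-2)K^{-1}-\sum_{l=1}^m(K+2Y_l)^{-1}.$$

Since $2\omega\ge1$, (8) gives $\gamma\mathcal L_U+2Y_l\succeq\mu I$. Hence

$$\lambda_{\max}(T(r))\ge\frac{m-2}{r+\gamma\lambda(U)}-\frac m{r+\mu}.$$

The right side vanishes at

$$r_0=\tfrac12\big((m-2)\mu-m\gamma\lambda(U)\big)\ge m\mu/12,$$

where we used $m\ge3$. On the other hand, $rT(r)\to-2I$ as $r\to\infty$. By continuity, $T(r)z=0$ for some $r\ge r_0$ and $z\ne0$.

Set $x_l=(K+2Y_l)^{-1}z$. Then $\sum_lKx_l=(m-2)z$, so $\sum_lY_lx_l=z$, and therefore $W_Ux=rx$. Thus $-\tilde{\mathbb E}G$ has a real eigenvalue of size at least $m\mu/12$. This eigenvalue is at most $dM+2\gamma<1/\alpha$. Lemma 2 gives

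$$\alpha p^*\le\frac{12|U|\log_2\Gamma_0}{m\mu},$$

which proves (10), including the Bernoulli constant. □

**Proof of Theorem 3.** *Part a).* Let $\kappa$ be the right side of (11), and put $t=\kappa\gamma$. For unit $\mathbf x$, write $y_{ij}=\langle\mathbf x^i,\mathbf x^j\rangle$. Then $|y_{ij}|\le1/2$ for $i\ne j$, and $\sum_{i,j}y_{ij}^2\le1$. If sensor $i$ selects the neighbor $j(i)$, then

$$\langle\mathbf x,(\mathcal L(B)\otimes I_d)\mathbf x\rangle=1-\sum_iy_{i,j(i)}.$$

The choices are independent, and $e^{ty}\le1+ty+t^2y^2e^{t/2}/2$ for $|y|\le1/2$. Hence

$$\ln\mathbb Ee^{-t\langle\mathbf x,(\mathcal L(B)\otimes I_d)\mathbf x\rangle}\le-t\mathcal V(\mathbf x)+\frac{t^2e^{t/2}}{2D}.$$

Since $te^{t/2}\le e^t-1\le D\mu/(2\gamma)$, the last term is at most $\kappa\mu/4$. Together with (16), this gives (13) with $\nu=\mu/4$. At most $D$ sensors select any given sensor, so $\|B\|\le\sqrt D$ and $\|G\|\le dM+\gamma+\gamma\sqrt D$. Lemma 1 proves (11).

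*Part b).* We use the probability of cutting a group off from the network, as in the large-deviation analysis of consensus in [16]. Change the polling law so that each $i\in U$ selects uniformly among its neighbors in $U$. The density is at most $D^{|U|}$.

The sensors in $U$ now form a network of their own, which satisfies Assumptions 1–3 and (S) or (B). Apply the construction in the proof of Theorem 1b to it. This gives a density bound $\Gamma_U\ge2$ and an eigenvalue $r>0$, both depending only on the data listed in the statement.

Under the combined change of law, $-\tilde{\mathbb E}G$ is block triangular, so it also has the eigenvalue $r$. For $\alpha\le1/r$, Lemma 2 yields

$$\alpha p^*\le\frac{|U|\log_2D+\log_2\Gamma_U}{r}.$$

Since $D\ge2$, the claim follows for a sufficiently large $c_3\ge r$. □
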